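\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, dsfont}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathds{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}

\begin{document}

\title{Optimal Inference for Absence/Presence Interactions Beyond the Root-$n$ Barrier, with Applications to Differential Network Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An absence/presence interaction occurs when an association exists in one sub-population and vanishes in another. Because exact absence cannot be tested, Hudson and Shojaie proposed to test whether the ratio of the stronger association to the weaker exceeds a constant $\kappa$. With $n$ observations per sub-population, no test of a single association has useful power once $\kappa\gg n^{1/2}$. In this paper, we show that a network allows polynomially larger ratios, and we determine how large. We construct a list of edges such that, in finite samples and with no minimum signal condition, all but a prescribed fraction of the listed edges have ratio above $\kappa$. Suppose that the network has $p$ edges, that non-zero effects have a bounded density near zero, and that the estimates are weakly dependent and obey a Berry--Esseen bound. Then the list recovers almost all absence/presence edges when $\kappa\ll n^{1/2}\min(p,n)^{1/4}$, and no procedure that is valid under the same conditions can improve this order. For Gaussian estimates, we find the optimal order for every power-law abundance of small effects. It has a phase transition in $p$, above which we also find the exact limiting power. The constant involved is the boundary slope of a planar obstacle problem. One procedure attains all of these limits.
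\end{abstract}

\section{Introduction}

A common goal in genomics is to compare the networks of associations in two sub-populations, such as two subtypes of a disease. The differences that are easiest to interpret are qualitative: an edge is present in one network and absent from the other. The same question arises in precision medicine, where one looks for biomarkers that are prognostic in only one group of patients.

Hudson and Shojaie (2020) explained why such \textit{absence/presence interactions} resist formal testing. Data cannot separate an association that is zero from one that is very small, so a valid test needs an assumption that very small associations do not occur. They proposed instead to test whether one association is more than $\kappa$ times the other. This hypothesis is testable, and it approaches the original one as $\kappa$ grows. However, their test loses power quickly with $\kappa$, and they left its optimality open. Their analysis of about ten thousand gene pairs used $\kappa=2$.

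It is therefore natural to ask how close to absence/presence valid inference can get. We refer to the largest order of $\kappa$ at which the absence/presence edges can be discovered as the \textit{resolution}. For a single edge the resolution is $n^{1/2}$, since the weaker association cannot be bounded by less than its standard error. One might expect that examining many edges can only make matters worse.

In this paper, we show that the opposite holds when the false discovery proportion is controlled. In the leading case, the resolution of a network with $p$ edges is
\[
n^{1/2}p^{1/4}\quad\text{for } p\le n,\qquad\qquad n^{3/4}\quad\text{for } p\ge n .
\]
If the estimates are exactly Gaussian, the second expression improves to $\{n\log(ep/n)\}^{3/4}$. We give a procedure that attains these orders and whose error guarantee holds for every configuration of effects. We prove matching impossibility results, and we determine the exact limiting power when $p/n\to\infty$. We also verify that the procedure applies to sample correlation networks.

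\section{Background}

\subsection{Notation}

The sub-populations are labeled $g\in\{1,2\}$, and $g'$ denotes the label other than $g$. There are $m$ candidate pairs of variables, with associations $\theta_j=(\theta_{1j},\theta_{2j})$. For $\theta\in\R^2$, let $\theta_{\max}$ and $\theta_{\min}$ be the larger and smaller of $|\theta_1|,|\theta_2|$. For $\kappa>1$, the absence/presence and relative difference alternatives are
\[
\Theta_1^{\text{A/P}}=\{\theta_{\min}=0<\theta_{\max}\},\qquad \Theta_1^\kappa=\{\theta_{\max}>\kappa\theta_{\min}\}.
\]
We call $j$ an \textit{edge} if $\theta_j\neq0$. The unknown set of edges is $\mathcal S$, and $p=|\mathcal S|$. Throughout, $W$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. A complex number is written $z=x+iy$, and $C$ is a constant that may change from line to line.

We observe estimates $\hat\theta_{gj}$ on a scale where the standard error is $n^{-1/2}$, such as Fisher's transformation of a correlation. Fix $\alpha\in(0,1)$. We quantify asymptotic normality through known constants $r\ge n^{-1/2}$, $\tau\ge0$ and $\Lambda\ge1$:
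\begin{itemize}
\item[(C1)] The vectors $(\hat\theta_{1j})_j$ and $(\hat\theta_{2j})_j$ are independent.
\item[(C2)] The event $\mathcal A=\{\max_{g,j}|\hat\theta_{gj}-\theta_{gj}|\le r\}$ has probability at least $1-\alpha/(2n)$.
\item[(C3)] $\sup_x|\Prob\{\sqrt n(\hat\theta_{gj}-\theta_{gj})\le x\}-\Phi(x)|\le\tau$ for all $g$ and all $j\in\mathcal S$.
\item[(C4)] $\mathrm{Var}\sum_{j\in\mathcal S}f_j(\hat\theta_{gj})\le\Lambda\sum_{j\in\mathcal S}\mathrm{Var}f_j(\hat\theta_{gj})$ for each $g$ and all bounded functions $f_j$.
\end{itemize}
In the \textit{Gaussian model}, the $\hat\theta_{gj}$ are independent $N(\theta_{gj},1/n)$. We then take $\tau=0$, $\Lambda=1$ and $r=r_0\equiv\{2\log(4mn/\alpha)/n\}^{1/2}$.

\subsection{Error Control and Power for a List of Edges}

For a list $R\subset\{1,\dots,m\}$, let
\[
\FDP_\kappa(R)=\#\{j\in R:\theta_j\notin\Theta_1^\kappa\}/\max(|R|,1).
\]
Fix $q\in(0,1)$. A rule $R$ is \textit{honest at $\kappa$} if $\Prob\{\FDP_\kappa(R)>q\}\le\alpha$ for every configuration $(\theta_j)$ and every distribution of the estimates in the model. Such a rule is also honest at every smaller $\kappa$.

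Honesty places no condition on the effects. To study power, we let $(\theta_j)_{j\in\mathcal S}$ be drawn independently from a fixed distribution $G$ on $\R^2\setminus\{0\}$ with $\pi_A\equiv G(\Theta_1^{\text{A/P}})>0$. Conditions (C1)--(C4) are then understood conditionally on the effects. All limits are taken as $n\to\infty$, $p\to\infty$ and $r\to0$; in the Gaussian model, the last requirement is $\log m=o(n)$. We measure power by
\[
\TPP(R)=\#\{j\in R:\theta_j\in\Theta_1^{\text{A/P}}\}/(\pi_Ap).
\]
A rule has \textit{full power} if $\TPP(R)\to1$ in probability. It is \textit{powerless} if $\limsup\Prob\{\TPP(R)>\epsilon\}\le\alpha$ for all $\epsilon>0$; note that ignoring the data with probability $\alpha$ is always permitted. We say that the resolution is $\kappa^*$ if some honest rule has full power whenever $\kappa=o(\kappa^*)$, while every honest rule is powerless under Gaussian errors whenever $\kappa/\kappa^*\to\infty$.

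Power depends on how common small non-zero effects are. Let $A_g(\cdot)=G(\theta_g\in\cdot\,,\theta_{g'}=0)$, and let $T_g\subset\R\setminus\{0\}$ be an open set that carries $A_g$. We use two conditions, each imposed for both $g$ and every compact $I\subset T_g$. The first is a margin condition in the sense of Mammen and Tsybakov (1999).
\begin{itemize}
\item[(M$_b$)] $G(\theta_g\in I,\ 0<|\theta_{g'}|\le y)=O(y^b)$ as $y\to0$. Here $b\ge0$.
\item[(R$_b$)] $A_g$ has a continuous density $a_g$ on $T_g$. For $\theta_g=t\in I$ and small $\theta_{g'}=y\ne0$, $G$ has density $\{1+o(1)\}h_g(t)|y|^{b-1}$ as $y\to0$, uniformly in $t$. Here $b>0$, and $h_g$ is continuous and positive.
\end{itemize}
Every $G$ satisfies (M$_0$), and (R$_b$) implies (M$_b$). The leading case is $b=1$, where non-zero effects have a bounded density near the axes.

\subsection{Existing Methodology}

Tests for sign differences go back to Gail and Simon (1985); see Miller, Molinari and Stoye (2024) for their optimality. Zhao and Shojaie (2022) test for differences in connectivity between networks. Hudson and Shojaie (2020) apply a likelihood ratio test of $\theta_j\notin\Theta_1^\kappa$ to each pair, followed by a Bonferroni correction.

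No edge-by-edge guarantee can reach beyond $n^{1/2}$. Suppose that a rule selects each null pair with probability at most $\alpha'$. In the Gaussian model, moving $\theta_j$ from $(t,0)$ to the null point $(t,t/\kappa)$ changes the law of the data by at most $\sqrt n|t|/\kappa$ in total variation. Hence $\E\,\TPP\le\alpha'+o(1)$ when $\kappa/\sqrt n\to\infty$. This covers all rules that control the familywise error rate. It also covers the Benjamini--Hochberg rule applied to valid p-values, which selects only p-values below its nominal level.

Pooling across hypotheses is well developed for other targets. The work closest to ours concerns the variance of the null distribution, since a small spread of effects around zero acts like extra variance. Cai and Jin (2010) found the minimax rate for estimating this variance when the non-null effects have a smooth density, and Kotekal and Gao (2024) removed the smoothness assumption. Our rates resemble theirs, and the second paper has an analogue of our phase transition. Carpentier and Verzelen (2019) bound the number of non-zero means, and Wang, Chai and Gao (2026) give adaptive intervals for the null mean. Brennan, Vinayak and Jamieson (2020) and Ignatiadis and Wager (2022) give confidence bounds for functionals of the effect distribution. Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022) use its moments to shorten intervals while keeping average coverage. To our knowledge, none of this work determines the resolution at which an honest list can be produced.

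\section{Proposed Methodology}

\subsection{Counting Associations Below the Noise Level}

Suppose for a moment that $Y_j\sim N(\mu_j,1)$, and that we want a lower bound on the number of $j$ with $|\mu_j|<\delta$, where $\delta$ is much smaller than one. For any function $K$ with values in $[0,1]$,
\begin{equation}\label{eq:minorant}
\mathds 1(|\mu|<\delta)\ \ge\ K(\mu)-\delta^{-2}\tilde K(\mu),\qquad \tilde K(\mu)\equiv\mu^2K(\mu).
\end{equation}
The choice $K=1$ gives Chebyshev's inequality. A function $K$ that is concentrated near zero loses less on the non-zero effects, but its sum over $j$ is harder to estimate.

We call an entire function $f$ \textit{estimable} if it is real on $\R$ and $|f(z)|\le C\exp\{-\eta x^2+(1/2-\eta)y^2\}$ for some $C,\eta>0$. Following Stefanski (1989), set
\[
f^\sharp(x)=\E f(x+iW),\qquad \|f^\sharp\|=\int|(f^\sharp)'(x)|\,dx .
\]
The mean value property gives $\E f^\sharp(\mu+W)=f(\mu)$. The function $f^\sharp$ is real and vanishes at infinity, so $\sup|f^\sharp|\le\|f^\sharp\|$. A \textit{probe} is an estimable $K$ with $0\le K\le1$ on $\R$. If $K$ is a probe, then $\tilde K$ is also estimable.

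Let $\Psi_\beta$ be the characteristic function of the density proportional to $(1-4\xi^2)^{(\beta+1)/2}$ on $[-1/2,1/2]$. Our basic probes are
\begin{equation}\label{eq:basic}
K_\ell(z)=\Psi_\beta(w\sqrt\ell\,z)^2\,e^{-(1-w)z^2/4},\qquad \ell=1,2,\dots,
\end{equation}
with rational $\beta\ge0$ and $w\in(0,1)$. These suffice for the optimal order. The optimal constant requires countably many further families, constructed in Lemma 2 in the Appendix. We enumerate all of the families as $(K^{k}_\ell)_{\ell\ge1}$, $k=1,2,\dots$.

\subsection{An Honest List of Edges}

A \textit{block} is a pair $B=(g,I)$, where $I\subset\R\setminus\{0\}$ is a compact interval with rational endpoints. We enumerate the blocks once, and use those with $t_B\equiv\min_{t\in I}|t|-r>0$. Put
\[
J_B=\{j:\hat\theta_{gj}\in I\},\qquad R_B=\{j\in J_B:|\hat\theta_{g'j}|\le2r\},\qquad \delta_B=\sqrt n\min(t_B/\kappa,\,r).
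\]
The set $R_B$ is what a na\"ive analysis would report: pairs that are clearly associated in one sub-population and not detectably associated in the other. We use \eqref{eq:minorant} to bound the number of true discoveries in it.

Write $Y_j=\sqrt n\,\hat\theta_{g'j}$ and $\mu_j=\sqrt n\,\theta_{g'j}$. For the $i$th block and the probe $K=K^k_\ell$, let $\gamma=\alpha/\{36(ik\ell)^2\}$. For $f\in\{K,\tilde K\}$, define an estimate and an error bound by
\[
\hat S(f)=\sum_{j\in J_B}f^\sharp(Y_j),\qquad
\hat E(f)=\Big\{\frac{2\Lambda}{\gamma}\sum_{j\in J_B}f^\sharp(Y_j)^2\Big\}^{1/2}+\Big(\frac\Lambda\gamma+\tau|J_B|\Big)\|f^\sharp\| .
\]
The certified number of true discoveries in $R_B$ is
\[
N_B=\max\Big[0,\ \sup_{k,\ell}\big\{\hat S(K)-\hat E(K)-\delta_B^{-2}\big(\hat S(\tilde K)+\hat E(\tilde K)\big)\big\}\Big].
\]
We report $\hat R=\hat R(\kappa,q)$, the largest union of disjoint sets $R_B$ for which $\sum N_B\ge(1-q)\sum|R_B|$. The empty union is allowed.

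\begin{theorem}
Under (C1)--(C4), for every configuration of effects, with probability at least $1-\alpha$,
\[
\FDP_\kappa\{\hat R(\kappa,q)\}\le q\quad\text{for all }\kappa>1\text{ and all }q\in(0,1).
\]
\end{theorem}

The guarantee is simultaneous, in the spirit of Goeman and Solari (2011). One may therefore report the largest $\kappa$ for which the list has a desired length, which is a network version of the summary $\kappa^\alpha_{\max}$ of Hudson and Shojaie. All of our results remain true if $\ell\le1+\log m$ and $i,k$ are limited to any bound that tends to infinity, so the search can be made finite.

\subsection{The Optimal Resolution}

We first give some intuition. If the listed edges had weaker effects of size $\delta$ standard errors, the variance of the $Y_j$ would be inflated by $\delta^2$. Three things can hide this inflation. Sampling error hides $p^{-1/2}$, and error in the normal approximation hides $\tau$. In addition, a fraction $n^{-b/2}$ of the edges have non-zero effects within one standard error of zero, and these can be rearranged to hide an inflation of about that order. The resolution is $\sqrt n/\delta$ for the largest $\delta$ that can be hidden. Accordingly, define
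\[
\kappa_b^*(n,p)=
\begin{cases}
n^{1/2}p^{1/4}, & p\le n^b,\\
\{n\log(ep/n^b)\}^{(b+2)/4}, & p>n^b .
\end{cases}
\]

\begin{theorem}
Suppose that (C1)--(C4) hold, that $G$ satisfies (M$_b$) for some $b\ge0$, and that $\tilde p\equiv\min(p/\Lambda,\tau^{-2})\to\infty$. If $\kappa=o\{\kappa^*_b(n,\tilde p)\}$, then $\hat R$ has full power.
\end{theorem}

The procedure does not use $b$, $p$ or $G$. Taking $b=0$ shows that it passes the $n^{1/2}$ barrier for every $G$. The next result shows that each of the three obstructions is real.

\begin{theorem}
Let the data follow the Gaussian model. A rule that is honest at $\kappa$, even one that knows $G$ and $\mathcal S$, is powerless in each of the following cases.
\begin{enumerate}
\item[(i)] It is honest in the Gaussian model, and $\kappa/(n^{1/2}p^{1/4})\to\infty$.
\item[(ii)] It is honest under (C1)--(C4) for some $r\ge r_0$ and $0<\tau\le1/2$, and $\kappa/(n/\tau)^{1/2}\to\infty$.
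\item[(iii)] It is honest in the Gaussian model, $G$ satisfies (R$_b$), and $\kappa/\kappa_b^*(n,p)\to\infty$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold for every $G$, including those that satisfy a minimum signal condition. Combining Theorems 1--3 gives our main conclusion.

\begin{corollary}
In the model (C1)--(C4) with $\tau\asymp n^{-1/2}$, $\Lambda=O(1)$ and $r\ge r_0$, the resolution is $n^{1/2}\min(p,n)^{1/4}$ for every $G$ satisfying (M$_1$). In the Gaussian model, the resolution is $\kappa_b^*(n,p)$ for every $G$ satisfying (R$_b$).
\end{corollary}

\subsection{Exact Limiting Power}

We now consider the Gaussian model above the phase transition, where $L\equiv\log(p/n^b)\to\infty$. The limiting power depends on how sharply a probe can be concentrated. Most of the relevant means are exactly zero, so an estimator $f^\sharp$ can afford to be larger in the tails than near the origin. This trade-off leads to an obstacle problem.

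For $s\in[0,\infty]$, let
\[
Q_s(z)=\tfrac12\{1+y^2+\min(x^2,s)\}.
\]
Let $\mathcal U_s$ be the class of subharmonic functions $u$ on the plane with $u\le Q_s$ everywhere and $u\le0$ on $\R$. Let $U_s$ be their pointwise supremum.

\begin{lemma}
We have $U_s\in\mathcal U_s$, and $U_s(z)=\{\omega(s)+o(1)\}|y|$ as $z\to0$, for a constant $\omega(s)$. The function $\omega$ is non-decreasing and concave, with
\[
\omega(0)=1,\qquad \lim_{s\to\infty}\omega(s)=\omega(\infty)=2/\sqrt\pi .
\]
In particular, $\omega(s)>1$ for all $s>0$.
\end{lemma}

Under (R$_b$), regard $(a_1,a_2)$ and $(h_1,h_2)$ as functions $a$ and $h$ on the disjoint union $T$ of $T_1$ and $T_2$. Let $C_b=4^{b+2}\Gamma(b/2+1)\Gamma(b/2+2)$, so that $C_1=24\pi$. For $c>0$, define
\[
d_c(t)=\min\Big\{a(t),\ \frac{c^2C_b}{\omega(s)^{b+2}}\,\frac{h(t)}{t^2}\Big\},\qquad
\Pi(c)=\frac1{\pi_A}\sup\Big\{\int_T\psi a:\ 0\le\psi\le1,\ \int_T\psi d_c\le q\int_T\psi a\Big\}.
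\]
One can think of $d_c$ as the part of the absence/presence density that cannot be certified. By dominated convergence, $\Pi(c)=1$ for small $c$. The constraint implies $(1-q)\int\psi a\le\int(a-d_c)$, so $\Pi(c)\to0$ as $c\to\infty$.

\begin{theorem}
In the Gaussian model, suppose that $G$ satisfies (R$_b$) and that
\[
L\to\infty,\qquad \frac{b\log n}{2L}\to s\in[0,\infty],\qquad \frac{\kappa}{(nL)^{(b+2)/4}}\to c\in(0,\infty).
\]
Then the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(i)] For all $c$, with at most one exception, $\Prob\{\TPP(\hat R)\ge\Pi(c)-\epsilon\}\to1$.
\item[(ii)] Every rule $R$ that is honest at $\kappa$ satisfies $\limsup\Prob\{\TPP(R)\ge\Pi(c)+\epsilon\}\le\alpha$.
\end{enumerate}
\end{theorem}

When $p=n^{\nu}$ with $\nu>b$, we have $s=b/\{2(\nu-b)\}$. Using only the basic probes \eqref{eq:basic}, the same proof gives (i) with $\omega(s)$ replaced by one. This costs at most a factor $(4/\pi)^{(b+2)/4}$ in $\kappa$, which is about $1.2$ when $b=1$.

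\section{Example: Differential Correlation Networks}

Suppose that we observe $n$ independent Gaussian expression vectors in each sub-population. Let $\theta_{gj}$ be the Fisher transformation of the correlation of pair $j$, and let $\hat\theta_{gj}$ be its sample version. Suppose that each gene belongs to at most $D$ edges. Condition (C1) is immediate.

By Hotelling (1953), the density of $\hat\theta_{gj}$ at $v$, with $\theta=\theta_{gj}$, is proportional to
\[
\Big(\frac{\cosh v}{\cosh\theta}\Big)^{1/2}\cosh(v-\theta)^{-(n-3/2)}\ {}_2F_1\Big(\tfrac12,\tfrac12;n-\tfrac12;\tfrac{1+\tanh v\tanh\theta}2\Big).
\]
The last factor is $1+O(1/n)$ uniformly, so this expression equals $\cosh(v-\theta)^{-n}\exp\{O(|v-\theta|+1/n)\}$, uniformly in $\theta$. Thus (C3) holds with $\tau=Cn^{-1/2}$. Condition (C2) holds with $r=C\{\log(4mn/\alpha)/n\}^{1/2}$ once this is less than one.

The sample correlations of two edges are independent unless a gene of one equals or is adjacent to a gene of the other. Each edge is related in this way to at most $2D^2$ edges, so (C4) holds with $\Lambda=2D^2$.

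Hence $\hat R$ is honest for all such networks, however small their non-zero correlations. Now let $D$ be fixed, and let $G$ satisfy (M$_1$) and be supported on correlations smaller than $1/D$ in absolute value, so that both matrices are positive definite. By Theorem 2, $\hat R$ has full power whenever $\kappa=o\{n^{1/2}\min(p,n)^{1/4}\}$. In a network with at least $n$ edges, ratios of order up to $n^{3/4}$ can therefore be certified, compared with $n^{1/2}$ for any edge-by-edge test.

\section{Discussion}

We have determined how closely honest inference can approach the absence/presence hypothesis in a network. Exact absence remains untestable. However, the rarity of small effects, which na\"ive procedures must assume, can be partly verified from the data, and this yields a polynomial gain over testing edges separately.

Our results have several limits. The guarantee concerns the list as a whole, and Section 2.3 shows that it cannot be made edge-specific. Below the phase transition we have found only the order of the resolution. Our impossibility results concern the Gaussian model and the model (C1)--(C4). A procedure that exploits the exact law of a particular estimator, such as the sample correlation, is not subject to Theorem 3(ii). Finally, our error bounds use Chebyshev's inequality and a union bound. They were chosen for generality, and we have not studied their performance in moderate samples.

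\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \textit{Econometrica} 90.
\item Boas, R. P. (1954). \textit{Entire Functions}. Academic Press.
\item Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Annals of Statistics} 38.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Annals of Statistics} 47.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \textit{Annals of Statistics} 19.
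\item Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. \textit{Biometrics} 41.
\item Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \textit{Statistical Science} 26.
\item Griffith, J. L. (1955). Hankel transforms of functions zero outside a finite interval. \textit{Journal and Proceedings of the Royal Society of New South Wales} 89.
\item Holt, J. J. and Vaaler, J. D. (1996). The Beurling--Selberg extremal functions for a ball in Euclidean space. \textit{Duke Mathematical Journal} 83.
\item H\"ormander, L. (1990). \textit{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Hotelling, H. (1953). New light on the correlation coefficient and its transforms. \textit{Journal of the Royal Statistical Society B} 15.
\item Hudson, A. and Shojaie, A. (2020). Statistical inference for qualitative interactions with applications to precision medicine and differential network analysis. arXiv:2010.08703.
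\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \textit{Journal of the American Statistical Association} 117.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \textit{Annals of Statistics} 27.
\item Miller, D. L., Molinari, F. and Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
\item Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \textit{Communications in Statistics, Theory and Methods} 18.
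\item Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\item Zhao, S. and Shojaie, A. (2022). Network differential connectivity analysis. \textit{Annals of Applied Statistics} 16.
\end{list}}

\appendix
\section*{Appendix}

\subsection*{Classical Results}

We use standard properties of subharmonic functions (Ransford, 1995; H\"ormander, 1990), together with the following facts.

\textit{Half-disc estimate.} Let $u$ be subharmonic near the closed upper half-disc of radius $R$, with $u\le0$ on the diameter and $u\le M$ on the arc, where $M\ge0$. Then $u\le CMy/R$ on the half-disc of radius $R/2$. This follows by bounding the harmonic measure of the arc.

\textit{Hartogs' lemma.} If subharmonic functions $u_n$ are locally uniformly bounded above, and $\limsup u_n\le u$ with $u$ continuous, then $u_n\le u+o(1)$ uniformly on compact sets.

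\textit{H\"ormander's theorem} (1990, Theorem 4.4.2). If $u$ is subharmonic on the plane and $f$ is smooth, then $\bar\partial v=f$ has a smooth solution with $\int|v|^2e^{-u}(1+|z|^2)^{-2}\le\int|f|^2e^{-u}$, provided the right side is finite.

\textit{Bessel bounds.} We have $|\Psi_\beta(z)|\le e^{|y|/2}$. On the real line, $|\Psi_\beta(x)|\le C(1+|x|)^{-(\beta+3)/2}$, uniformly for bounded $\beta\ge0$.

\textit{An extremal inequality} (see Holt and Vaaler, 1996, for the underlying theory). If $K$ is entire of exponential type at most $w$ and is non-negative on $\R$, then
\begin{equation}\label{eq:extremal}
\int_\R K(x)|x|^{b+1}dx\ \ge\ C_b\,w^{-(b+2)}K(0),
\end{equation}
with equality for $K(x)=\Psi_b(wx)^2$. We recall the derivation. If the integral is finite, then $K=|F|^2$ on $\R$ with $F$ of type at most $w/2$ (Boas, 1954, Theorem 7.5.1). Replacing $F$ by its even part does not increase the integral. The Hankel transform of order $b/2$ is unitary on $L^2(\sigma)$, where $d\sigma=x^{b+1}dx/\{2^{b/2}\Gamma(b/2+1)\}$ on $(0,\infty)$, and the transform of $F$ is supported in $[0,w/2]$ (Griffith, 1955). The Cauchy--Schwarz inequality gives $|F(0)|^2\le\sigma([0,w/2])\int|F|^2d\sigma$, which is \eqref{eq:extremal}. Equality holds when the transform is constant on $[0,w/2]$.

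\subsection*{Theoretical Results for the Obstacle Problem}

\begin{proof}[\textbf{Proof of Lemma 1}]
The function $|y|$ belongs to $\mathcal U_s$. By the half-disc estimate, all $u\in\mathcal U_s$ satisfy $u\le C_R|y|$ on $|z|\le R$. So the upper semicontinuous regularization of $U_s$ belongs to $\mathcal U_s$, and hence $U_s\in\mathcal U_s$. Near the origin, $U_s<1/2\le Q_s$. Poisson modification on small discs then shows that $U_s$ is harmonic there, off the real axis. It is symmetric in $y$ and tends to zero on the axis, so Schwarz reflection gives the stated expansion.

Since $Q_s$ is non-decreasing and concave in $s$, and convex combinations of subharmonic functions are subharmonic, $\omega$ is non-decreasing and concave. For finite $s$, the maximum principle in a strip gives
\begin{equation}\label{eq:strip}
U_s(z)\le(1+s/2)|y|\qquad\text{for }|y|\le1 .
\end{equation}
Hence $\omega(0)=1$.

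We next solve the problem for $s=\infty$. Let $y_0^2=2/\pi$ and $\mathcal D=\{y^2-x^2<y_0^2\}$. Define
\[
V(z)=\Big|\mathrm{Im}\int_0^z(2y_0^2+\zeta^2)^{1/2}d\zeta\Big|\quad\text{on }\mathcal D,\qquad V=Q_\infty\quad\text{elsewhere}.
\]
We use the principal root, whose argument has positive real part on $\mathcal D$. Write $(2y_0^2+z^2)^{1/2}=\xi_1+i\xi_2$. For $y>0$, the gradient of $V$ in $\mathcal D$ is $(\xi_2,\xi_1)$. On the upper boundary of $\mathcal D$ we have $2y_0^2+z^2=(y+ix)^2$, so $\nabla V=\nabla Q_\infty$ there. Also $V(iy_0)=y_0^2(1/2+\pi/4)=Q_\infty(iy_0)$. Thus $V$ is continuously differentiable and subharmonic off the real axis. It is non-negative and vanishes on the axis, so it is subharmonic everywhere.

In the upper half of $\mathcal D$, we have $\xi_1\xi_2=xy$ and $\xi_1^2-\xi_2^2\ge y^2-x^2$. These force $\xi_1\ge y$. So $V-Q_\infty$ increases in $y$ up to the boundary, where it is zero. Hence $V\in\mathcal U_\infty$.

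For any $u\in\mathcal U_\infty$, the difference $u-V$ is subharmonic in the upper half of $\mathcal D$, is non-positive on its boundary, and is at most $C(1+|z|^2)$. On the part with $x>0$, the harmonic function $\mathrm{Re}\{e^{-i\pi/4}(z^2+y_0^2)\}^{3/2}$ is positive and grows like $|z|^3$. By the Phragm\'en--Lindel\"of principle, $u-V$ is bounded above there, and by symmetry also for $x<0$. The maximum principle for bounded functions now gives $u\le V$. Thus $U_\infty=V$ and $\omega(\infty)=\sqrt2\,y_0=2/\sqrt\pi$.

Finally, let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $\epsilon\in(0,1)$ and $M\ge1$, put
\[
u=(1-\epsilon)\chi(M^{-1}\log|z|)V+\epsilon y^2/2 .
\]
For $|z|\ge1$ we have $V\le C|z|^2$ and $|\nabla V|\le C|z|$, so $\Delta u\ge\epsilon-C/M$ off the real axis. Thus $u\in\mathcal U_s$ when $M$ is large and $s\ge e^{4M}$. This gives $\omega(s)\ge(1-\epsilon)\omega(\infty)$ for large $s$.
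\end{proof}

The next lemma constructs the probes. The procedure uses one such family for each rational triple $(\beta,s,w)$. The proof uses the standard method of cutting off a local function and correcting it with H\"ormander's theorem.

\begin{lemma}
Let $\beta\ge0$, $0\le s<\infty$ and $0<w<\omega(s)$. There are constants $C,\eta>0$ and probes $K_\ell$, $\ell\ge1$, such that $K_\ell(0)\to1$ and, for $f\in\{K_\ell,\tilde K_\ell\}$,
\begin{align}
K_\ell(x)^{1/2}&\le e^{-\eta x^2/2}\big\{|\Psi_\beta(w\sqrt\ell\,x)|+Ce^{-\eta\ell}\big\},\label{eq:P1}\\
|f^\sharp(x)|+|(f^\sharp)'(x)|&\le Ce^{(1-\eta+s)\ell/2}e^{-\eta x^2},\label{eq:P2}\\
\E f^\sharp(W)^2&\le Ce^{(1-\eta)\ell}.\label{eq:P3}
\end{align}
For $s=0$, we may take the probes \eqref{eq:basic}.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2}]
We will obtain \eqref{eq:P1} together with
\begin{equation}\label{eq:growth}
|f(z)|\le C\exp\big\{\tfrac12(1-\eta)\ell+\tfrac12\min(x^2,s\ell)+(\tfrac12-\eta)y^2-\eta x^2\big\}.
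\end{equation}
This implies \eqref{eq:P2}, because $(f^\sharp)'(x)=-i\,\E\{Wf(x+iW)\}$. The derivatives $f^{(k)}(0)$ are the Hermite coefficients of $f^\sharp$, so Parseval's identity gives
\[
\E f^\sharp(W)^2=\sum_k\frac{f^{(k)}(0)^2}{k!}=\frac1\pi\int|f(z)|^2e^{-|z|^2}dx\,dy .
\]
Hence \eqref{eq:growth} also implies \eqref{eq:P3}. For $s=0$, the probes \eqref{eq:basic} satisfy \eqref{eq:P1} and \eqref{eq:growth}, since $w\sqrt\ell|y|\le w(\ell+y^2)/2$.

For $s>0$, choose $\epsilon>0$ with $w<(1-10\epsilon)\omega(s)$, and let $u=(1-10\epsilon)U_s$. Choose $\varrho\in(0,1)$ so that $u\ge w|y|+4\epsilon y^2$ on $|z|\le2\varrho$. On this disc, the function $F_0(z)=\Psi_\beta(w\ell z)e^{-\epsilon\ell z^2}$ satisfies
\[
|F_0(z)|^2\le\exp\{\ell u(z)-2\epsilon\ell|z|^2\}.
\]
Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in this disc and equal to one on $|z|\le\varrho$. H\"ormander's theorem gives $v$ with $\bar\partial v=F_0\bar\partial\chi$ and
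\[
\int|v|^2e^{-\ell u}(1+|z|^2)^{-2}\le Ce^{-2\epsilon\varrho^2\ell}.
\]
Then $F=\chi F_0-v$ is entire.

Let $D_z$ be the disc of radius $1/\ell$ about $z$. Subtracting the Cauchy transform of $\bar\partial v$ on $D_z$ and using the mean value property, we get $|v(z)|\le C\ell\|v\|_{L^2(D_z)}+C\ell^{-1}\sup_{D_z}|\bar\partial v|$. Therefore
\[
|v(z)|^2\le C\ell^2(1+|z|)^4\exp\big(-2\epsilon\varrho^2\ell+\ell\sup\nolimits_{D_z}u\big).
\]
Put $\eta=\epsilon\varrho^2/2$. For real $x$, \eqref{eq:strip} gives $|v(x)|\le Ce^{-\eta\ell}(1+x^2)$. For general $z$, we have $\ell\sup_{D_z}Q_s\le\ell Q_s(z)+|z|+1$, and so
\[
|F(z)|^2\le C\exp\{(1-10\epsilon)\ell Q_s(z)+C|z|\}.
\]
Now define
\[
K_\ell(z)=c_\ell\,F(z/\sqrt\ell)\,\overline{F(\bar z/\sqrt\ell)}\,e^{-2\epsilon z^2},\qquad c_\ell=(1+C_1'e^{-\eta\ell})^{-2}.
\]
If the constant $C_1'$ is large enough, the bound on $v(x)$ gives $0\le K_\ell\le1$ on $\R$. It also gives \eqref{eq:P1} and $K_\ell(0)\to1$. The bound on $F$, together with $(1+|z|^2)e^{C|z|}\le Ce^{\epsilon|z|^2}$, gives \eqref{eq:growth}.
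\end{proof}

The impossibility results need a converse: functions that obey the obstacle cannot oscillate faster than $\omega(s)$ near the origin.

\begin{lemma}
Let $b>0$, $s\in[0,\infty]$ and $L=L_n\to\infty$. Let $k_n$ be entire functions that are real on $\R$. Suppose there is a constant $C$ such that, for every $R>0$ and all large $n$,
\[
\int_{-RL}^{RL}|k_n(x)||x|^{b-1}dx\le C,\qquad |k_n(Lz)|\le\exp[L\{Q_s(z)+o(1)\}]\ \text{ uniformly on }|z|\le R .
\]
Then a subsequence converges locally uniformly to an entire function of exponential type at most $\omega(s)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3}]
Rescale so that $C=1$, and fix an integer $N\ge b$. In the closed upper half-plane, put
\[
H_n(\zeta)=(\zeta+i)^{-N-1}\int_0^\zeta k_n(\xi)\xi^Nd\xi,\qquad u_n(z)=L^{-1}\log^+|H_n(Lz)| ,
\]
and extend $u_n$ by reflection. The first assumption gives $|H_n|\le1$ on $[-RL,RL]$. So on every fixed disc, for large $n$, $u_n$ vanishes on the real axis and is subharmonic.

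Compute the integral along the real axis and then vertically. Since $Q_s$ increases with $|y|$, we get $u_n\le Q_s+o(1)$ locally uniformly. The half-disc estimate then gives $u_n\le C_R|y|$ on $|z|\le R$. Hence the regularization of $\limsup u_n$ belongs to $\mathcal U_s$, and $\limsup u_n\le U_s$.

Given $\epsilon>0$, choose $\varrho$ with $U_s\le\{\omega(s)+\epsilon\}|y|$ on $|z|\le2\varrho$. By Hartogs' lemma, $u_n\le\{\omega(s)+\epsilon\}|y|+o(1)$ on $|z|\le\varrho$. Apply the half-disc estimate to $u_n-\{\omega(s)+\epsilon\}y$. For large $n$, it gives $u_n\le\{\omega(s)+2\epsilon\}|y|$ on $|z|\le\varrho/2$. That is,
\[
\Big|\int_0^\zeta k_n(\xi)\xi^Nd\xi\Big|\le(1+|\zeta|)^{N+1}e^{\{\omega(s)+2\epsilon\}|\mathrm{Im}\,\zeta|}\qquad\text{for }|\zeta|\le\varrho L/2 .
\]
Montel's theorem, followed by differentiation and division by $\zeta^N$, completes the proof.
\end{proof}

\subsection*{Theoretical Results for the Proposed Procedure}

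\begin{proof}[\textbf{Proof of Theorem 1}]
Fix a block $B=(g,I)$, a probe $K$, and $f\in\{K,\tilde K\}$. Condition on the estimates from sub-population $g$. This fixes $J=J_B\cap\mathcal S$, and by (C1) it does not change the law of the $Y_j$. Let $\hat V=\sum_Jf^\sharp(Y_j)^2$ and $V=\E\hat V$. By (C4) and Chebyshev's inequality, with probability at least $1-2\gamma$,
\[
\Big|\sum_J\{f^\sharp(Y_j)-\E f^\sharp(Y_j)\}\Big|\le(\Lambda V/\gamma)^{1/2},\qquad V-\hat V\le(\Lambda\|f^\sharp\|^2V/\gamma)^{1/2}.
\]
The second inequality implies $V\le2\hat V+\Lambda\|f^\sharp\|^2/\gamma$. Integration by parts and (C3) give $|\E f^\sharp(Y_j)-f(\mu_j)|\le\tau\|f^\sharp\|$. On $\mathcal A$ we have $J_B=J$, because $t_B>0$. Hence
\begin{equation}\label{eq:conf}
\Big|\hat S(f)-\sum_{J_B}f(\mu_j)\Big|\le\hat E(f).
\end{equation}
Since $\sum_{i,k,\ell}4\gamma=\alpha(\pi^2/6)^3/9<\alpha/2$, the event $\mathcal A$ and all of the inequalities \eqref{eq:conf} hold together with probability at least $1-\alpha$. This event does not involve $\kappa$ or $q$.

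On this event, \eqref{eq:minorant} gives $N_B\le\#\{j\in J_B:|\mu_j|<\delta_B\}$. Each such $j$ has $|\theta_{g'j}|<r$, so it belongs to $R_B$. It also has $|\theta_{gj}|\ge t_B>\kappa|\theta_{g'j}|$, so $\theta_j\in\Theta_1^\kappa$. Summing over the disjoint sets that form $\hat R$ proves the claim.
\end{proof}

Before turning to power, we record two bounds. On $\mathcal A$, every listed pair is an edge with $\theta_{\min}\le3r$. The number of edges with $0<\theta_{\min}\le3r$ is $o_P(p)$. Therefore
\begin{equation}\label{eq:tpp}
\TPP(\hat R)=|\hat R|/(\pi_Ap)+o_P(1).
\end{equation}
It thus suffices to exhibit a large union of blocks that satisfies the constraint.

Fix a block $B=(g,I)$ with $I\subset T_g$, and a compact interval $I^+\subset T_g$ that contains $I$ in its interior. Write $\delta=\delta_B$, $\lambda=n^{-b/2}$ and $J^+=\{j:\theta_{gj}\in I^+\}$. With probability tending to one, $J_B\subset J^+$. Take $K=K_\ell$ from a fixed family. All but $o_P(p)$ members of $R_B$ have $\mu_j=0$, so
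\begin{equation}\label{eq:block}
|R_B|-N_B\le\{1-K(0)\}p+\delta^{-2}\sum_{J^+}\tilde K(\mu_j)+\Xi(K)+\delta^{-2}\Xi(\tilde K)+o_P(p).
\end{equation}
Here $\Xi(f)$ is the sum of the two sides of \eqref{eq:conf}. Since $\gamma\asymp\ell^{-2}$, the inequalities of Chebyshev and Markov give
\begin{equation}\label{eq:xi}
\Xi(f)=O_P\big\{\ell(\Lambda V^+)^{1/2}+(\Lambda\ell^2+\tau p)\|f^\sharp\|\big\},\qquad V^+\equiv\E\sum_{J^+}f^\sharp(Y_j)^2 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem 2}]
Use the probes \eqref{eq:basic} with $w=1/2$ and $\beta>b$, so that $K(0)=1$. Take $\ell=\max\{1,\lfloor\log(\tilde p\lambda^2)\rfloor\}$. We have $\delta^{-2}=O(1+\kappa^2/n)$. Checking the cases $\tilde p\le n^b$ and $\tilde p>n^b$ separately, we find
\begin{equation}\label{eq:delta}
\delta^{-2}=o\big(\lambda^{-1}\ell^{(b+2)/2}\big),\qquad \delta^{-2}=o\big(\tilde p^{1/2}e^{-\ell/2}\ell^{(b+2)/2}\big).
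\end{equation}
By \eqref{eq:P2}, \eqref{eq:xi} and $V^+\le p\|f^\sharp\|^2$,
\[
\Xi(f)=O_P\big(p\,\tilde p^{-1/2}\ell^2e^{(1-\eta)\ell/2}\big).
\]
This is $o_P(p)$ because $e^\ell\le e\tilde p$. By the second bound in \eqref{eq:delta}, $\delta^{-2}\Xi(\tilde K)=o_P(p)$ as well.

The Bessel bound gives $\tilde K(\mu)\le C\ell^{-1}(1+\sqrt\ell|\mu|)^{-\beta-1}\mathds 1(\mu\ne0)$. Under (M$_b$), for all $x>0$,
\[
\Prob\big(j\in J^+,\ 0<\sqrt\ell|\mu_j|\le x\big)\le C\lambda\ell^{-b/2}x^b .
\]
Integrating by parts, $\E\sum_{J^+}\tilde K(\mu_j)\le Cp\lambda\ell^{-(b+2)/2}$. The first bound in \eqref{eq:delta} and \eqref{eq:block} now give $|R_B|-N_B\le o_P(p)$.

Given $\epsilon>0$, choose finitely many disjoint rational intervals in each $T_g$ whose interiors together carry at least $(1-\epsilon)\pi_A$ of the mass of $A_1$ and $A_2$. For large $n$, the corresponding sets $R_B$ are disjoint, and their union has at least $(1-\epsilon)\pi_Ap-o_P(p)$ members. It satisfies the constraint with probability tending to one, and \eqref{eq:tpp} completes the proof.
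\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4(i)}]
Take $\ell=\lfloor L\rfloor$ and the family with rational parameters $(\beta,s',w)$, where $\beta>b$ and $w<\omega(s')$. We choose $s'<s$ if $s>0$, and $s'=0$ otherwise. Then $\lambda e^{s'\ell}\le1$ for large $n$. Let $\underline t=\min_I|t|$, and note that
\[
p=\lambda^{-2}e^L,\qquad \delta^{-2}\sim c^2\underline t^{-2}\lambda^{-1}L^{(b+2)/2}.
\]

We bound $V^+$ using \eqref{eq:P3} for the edges with $\mu_j=0$ and \eqref{eq:P2} for the others. Condition (M$_b$) gives $\E\{e^{-2\eta Y_j^2};\ j\in J^+,\ \mu_j\ne0\}=O(\lambda)$. Hence
\[
V^+\le Cpe^{(1-\eta)\ell}(1+\lambda e^{s'\ell})\le Cpe^{(1-\eta)L},\qquad \|f^\sharp\|\le C\lambda^{-1/2}e^{L/2}.
\]
By \eqref{eq:xi}, $\delta^{-2}\Xi(f)/p$ is at most a power of $L$ times $O_P(e^{-\eta L/2}+e^{-L/2})$. So both terms involving $\Xi$ in \eqref{eq:block} are $o_P(p)$, as is $\{1-K(0)\}p$.

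By \eqref{eq:P1} and Minkowski's inequality,
\[
\int K(\mu)|\mu|^{b+1}d\mu\le\{1+o(1)\}(w\sqrt\ell)^{-(b+2)}C_{b,\beta},\qquad C_{b,\beta}\equiv\int\Psi_\beta(x)^2|x|^{b+1}dx .
\]
Edges with $|\theta_{g'j}|$ above any fixed constant contribute an amount exponentially small in $n$ to $\tilde K(\mu_j)$. So (R$_b$) gives
\[
\limsup\ \delta^{-2}\,\E\{\tilde K(\mu_j);\ j\in J^+\}\le c^2C_{b,\beta}\,w^{-(b+2)}\underline t^{-2}\int_{I^+}h_g .
\]
The independent summands $\delta^{-2}\tilde K(\mu_j)$ are bounded by $C\delta^{-2}=o(p)$, so their average concentrates around its mean.

Now let $\beta\downarrow b$, $s'\to s$, $w\to\omega(s)$ and $I^+\downarrow I$. Then $C_{b,\beta}\to C_b$ by the Bessel bound and the equality case of \eqref{eq:extremal}. Since $N_B\ge0$, we conclude that
\[
\frac{|R_B|}p\to_P\int_Ia_g,\qquad
\frac{|R_B|-N_B}p\le\min\Big\{\int_Ia_g,\ \frac{c^2C_b}{\omega(s)^{b+2}\,\underline t^2}\int_Ih_g\Big\}+o_P(1).
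\]

Call $\psi$ strictly feasible if $0\le\psi\le1$ and $\int\psi d_c<q\int\psi a$. Given such a $\psi$, partition a large compact part of $T$ into short intervals. From each, take a rational sub-interval whose relative length is close to the average of $\psi$ there. By uniform continuity, the sums of the two limits above are arbitrarily close to $\int\psi a$ and $\int\psi d_c$. The union of these blocks therefore satisfies the constraint with probability tending to one. By \eqref{eq:tpp}, $\TPP(\hat R)\ge\int\psi a/\pi_A-o_P(1)$.

If some $\psi$ is strictly feasible, convex combinations show that the supremum over strictly feasible $\psi$ equals $\Pi(c)$. If none is, then $\Pi(c')=0$ for all $c'>c$. Indeed, $d_c<d_{c'}$ wherever $d_{c'}<a$, so a $\psi$ that is feasible at $c'$ and has $\int\psi a>0$ would be strictly feasible at $c$. Thus the claim can fail for at most one $c$.
\end{proof}

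\subsection*{Theoretical Results for Arbitrary Honest Rules}

\begin{proof}[\textbf{Proof of Theorem 3(i) and (ii)}]
Honesty holds for every configuration, so it also holds when the effects are random. Since $\kappa\to\infty$, we have $G(\Theta_1^\kappa\setminus\Theta_1^{\text{A/P}})\to0$.

For (i), fix $M$. Form $G'$ from $G$ by replacing $(t,0)$ with $(t,\pm t/\kappa)$, using a random sign, whenever $|t|\le M$, and likewise on the other axis. The new points are null. By convexity, the $\chi^2$ divergence between the laws of $\hat\theta_j$ under $G'$ and $G$ is at most $\cosh(nM^2/\kappa^2)-1=o(1/p)$. So the laws of the full data merge in total variation. Given $\epsilon>0$, for large $M$ the number of non-null edges under $G'$ is below $(1-q)\epsilon p$ with probability tending to one. Honesty gives $\Prob(|R|>\epsilon p)\le\alpha+o(1)$ under $G'$, and hence under $G$.

For (ii), replace each zero coordinate of an absence/presence edge by an independent $N(0,\tau/n)$ effect, and reduce the error variance of that coordinate to $(1-\tau)/n$. The law of the data is unchanged. Conditionally on the effects and on which coordinates were altered, (C1)--(C4) hold, because $N(0,1-\tau)$ is within Kolmogorov distance $\tau$ of $N(0,1)$. Since $\kappa(\tau/n)^{1/2}\to\infty$, only $o_P(p)$ edges are now non-null. We conclude as before.
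\end{proof}

The next lemma shows how much mass can be moved away from zero without detection. We obtain the perturbation by duality, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019).

\begin{lemma}
Fix positive constants $b,a_0,h_0,\sigma$ and $s\in[0,\infty]$ with $a_0\sigma<h_0C_b\,\omega(s)^{-(b+2)}$. Suppose that
\[
\lambda\to0,\quad L\to\infty,\quad L^{-1}\log(1/\lambda)\to s,\quad M/\sqrt L\to\infty,\quad \delta^2\sim\sigma\lambda L^{-(b+2)/2}.
\]
Let $P$ be the measure with an atom $a_0$ at zero and density $\lambda h_0|\mu|^{b-1}$ on $[-M,M]$. Then there are finite non-negative measures $P'$ on $\{\delta\le|\mu|\le M\}$ such that
\[
\int\frac{\{(P'-P)*\phi\}^2}{P*\phi}=o(\lambda^2e^{-L}).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 4}]
Let $p_0=P*\phi$, and work in the Hilbert space $L^2(1/p_0)$. Suppose that the claim fails. Along a subsequence, the distance from $p_0$ to the convex cone of functions $P'*\phi$ is then at least a constant times $\lambda e^{-L/2}$. Divide the residual of the projection onto the closed cone by $p_0$ and by its squared norm. This gives a function $F$ such that $f=F*\phi$ satisfies
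\[
\int F^2p_0\le C\lambda^{-2}e^L,\qquad \int f\,dP=1,\qquad f\le0\ \text{ on }\ \delta\le|\mu|\le M .
\]
By symmetrizing, we may take $f$ to be even. Since $P([-\delta,\delta])\to a_0$, the maximum of $f$ on $[-\delta,\delta]$ is bounded away from zero. Divide $F$ and $f$ by this maximum. The first and third properties are retained, and now $\max_{[-\delta,\delta]}f=1$ and $\int f\,dP>0$. It follows that
\begin{equation}\label{eq:L1}
\lambda h_0\int_{-M}^M|f(\mu)||\mu|^{b-1}d\mu\le a_0+o(1).
\end{equation}

By the Cauchy--Schwarz inequality,
\[
|f(x+iy)|^2\le C\lambda^{-2}e^{L+y^2}\int\frac{\phi(v-x)^2}{p_0(v)}\,dv .
\]
Since $p_0\ge a_0\phi$, the integral is at most $e^{x^2}/a_0$; in particular, $f$ is entire. For $0\le x\le M-1$, keep only the part of $P$ on $[x,x+1]$, which has mass at least $\lambda/\{C(1+x)\}$. Jensen's inequality then bounds the integral by $C(1+x)/\lambda$, and negative $x$ is symmetric. Together these bounds give $\lambda|f(\sqrt Lz)|\le\exp[L\{Q_s(z)+o(1)\}]$ locally uniformly in $z$.

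Let $k_n(\zeta)=-\lambda L^{-b/2}f(\zeta/\sqrt L)$. By \eqref{eq:L1} and the last bound, Lemma 3 applies. So a subsequence converges to an even entire function $k$ of type at most $\omega(s)$. On each bounded real interval we eventually have $k_n\ge-\lambda L^{-b/2}\to0$, so $k\ge0$ on $\R$. Fatou's lemma gives $\int k(x)|x|^{b-1}dx\le a_0/h_0$.

Put $\delta_n=\delta\sqrt L$, so that $\delta_n^2\sim\sigma\lambda L^{-b/2}\to0$. The function $k_n$ takes the value $-\lambda L^{-b/2}$ somewhere in $[0,\delta_n)$, and $k_n(\delta_n)\ge0$. Hence $k(0)=0$. Regard $k_n$ as an entire function of $\zeta^2$. By the mean value theorem, its derivative is at least $1/\sigma+o(1)$ at some point of $[0,\delta_n^2]$. Therefore $K(\zeta)=k(\zeta)/\zeta^2$ is entire, non-negative on $\R$, of type at most $\omega(s)$, and satisfies $K(0)\ge1/\sigma$. Now \eqref{eq:extremal} gives $a_0/h_0\ge C_b\,\omega(s)^{-(b+2)}/\sigma$, a contradiction.
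\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4(ii)}]
We first construct an indistinguishable distribution of effects. Choose finitely many disjoint compact intervals $I$ in $T$, and positive constants $a_I<\min_Ia$ and $h_I<\min_Ih$, such that
\[
a_I\sigma_I<h_IC_b\,\omega(s)^{-(b+2)},\qquad \sigma_I\equiv\max_It^2/c^2 .
\]
By continuity, the step function $\bar d=\sum_Ia_I\mathds 1_I$ can be made arbitrarily close to $d_c$ in $L^1(T)$.

Let $\lambda=n^{-b/2}$, so that $\lambda^2e^{-L}=1/p$. Choose $M$ with $\sqrt L\ll M\ll\sqrt n$, which is possible because $L\le\log m=o(n)$. For each $I$, apply Lemma 4 with $(a_0,h_0,\sigma)=(a_I,h_I,\sigma_I)$ and $\delta=\sqrt n\max_I|t|/\kappa$. This gives measures $P_I$ and $P_I'$.

In the coordinates $(\theta_g,\sqrt n\,\theta_{g'})$, condition (R$_b$) shows that $G$ dominates the sum of the measures $\mathrm{Leb}_I\otimes P_I$ for large $n$. Replace each of them by $\mathrm{Leb}_I\otimes P'_I$, which is supported in the null region. By Lemma 4, this changes the density of $\hat\theta_j$ by $o(1/p)$ in $\chi^2$ divergence. It therefore changes the total mass by $o(p^{-1/2})$. After normalizing, we obtain a distribution $G'$ under which the law of $\hat\theta_j$ is within Hellinger distance $o(p^{-1/2})$ of its law under $G$. So the laws of the full data merge in total variation.

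We next apply honesty under $G'$. Let $\rho=1-\bar d/a$ on the axes, and $\rho=0$ elsewhere. The restriction of $G'$ to $\Theta_1^\kappa$ converges in total variation to $\rho\,dG$. Define
\[
\rho_n(\hat\theta_j)=\E_G\{\rho(\theta_j)\mid\hat\theta_j\},\qquad \rho'_n(\hat\theta_j)=\Prob_{G'}(\theta_j\in\Theta_1^\kappa\mid\hat\theta_j).
\]
Convolution does not increase total variation, so $\E_{G'}|\rho_n'-\rho_n|\to0$. Under $G'$, the effects are independent given the data. The number of non-null edges in $R$ is therefore
\[
\sum_{R\cap\mathcal S}\rho'_n(\hat\theta_j)+O_P(\sqrt p)=\sum_{R\cap\mathcal S}\rho_n(\hat\theta_j)+o_P(p).
\]
Fix $\epsilon'>0$. By honesty, with probability at least $1-\alpha-o(1)$ under $G'$,
\[
\sum_{R\cap\mathcal S}\{\rho_n(\hat\theta_j)-(1-q)\}\ge-\epsilon'p .
\]
This event depends only on the data and on any randomization in $R$, so the same probability bound holds under $G$.

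Approximating $\rho$ in $L^2(G)$ by bounded continuous functions shows that $\E_G|\rho_n(\hat\theta_j)-\rho(\theta_j)|\to0$. So we may replace $\rho_n(\hat\theta_j)$ by $\rho(\theta_j)$, at the cost of doubling $\epsilon'$. On the resulting event, for any fixed $\xi\ge0$,
\[
\#\{j\in R:\theta_j\in\Theta_1^{\text{A/P}}\}\le\sum_{j\in\mathcal S}\Big[\mathds 1(\theta_j\in\Theta_1^{\text{A/P}})+\xi\{\rho(\theta_j)-1+q\}\Big]_++2\xi\epsilon'p .
\]
By the law of large numbers, the sum divided by $p$ converges to $\int_T[a+\xi(qa-\bar d)]_+$. Since $\{0\le\psi\le1\}$ is convex and weak-$*$ compact, the minimax theorem gives
\[
\pi_A\Pi(c)=\inf_{\xi\ge0}\int_T[a+\xi(qa-d_c)]_+ .
\]
Choose $\xi$ close to optimal, then $\bar d$ close to $d_c$, and then $\epsilon'$ small. The claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 3(iii)}]
It suffices to argue along subsequences. If $p/n^b$ is bounded, then $\kappa_b^*\asymp n^{1/2}p^{1/4}$, and part (i) applies. Otherwise, we may assume that $L\to\infty$ and that $b\log n/(2L)$ converges in $[0,\infty]$. For every fixed $c$, the rule is eventually honest at the smaller ratio $c(nL)^{(b+2)/4}$. Apply Theorem 4(ii) and let $c\to\infty$, so that $\Pi(c)\to0$.
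\end{proof}

\end{document}
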